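# ON THE CHOICE OF SPAN IN ESTIMATION OF THE MODE

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Venter's two estimates of a mode $\theta$ are the midpoint and the central observation of the shortest interval spanning $s$ sample spacings. We ask what can be gained by choosing $s$ after seeing the sample, even with knowledge of $\theta$. The density has a well separated peak, from which it falls like $\gamma_-|x-\theta|^k$ on the left and $\gamma_+|x-\theta|^k$ on the right.

If $\gamma_-\ne\gamma_+$, the smallest error over all spans up to a small fixed fraction of $n$ is still of exact order $n^{-1/(2k+1)}$ in probability. If $\gamma_-=\gamma_+$ and a logarithmic remainder condition holds, every observation close enough to $\theta$ is the central observation for some span, and the smallest error is $O_P(1/n)$. The lower bound rests on a property of Brownian paths akin to their having no points of increase.

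**2. Introduction.** Throughout, $f$ is a density satisfying three conditions.

(i) $f$ is positive and continuous on an open interval containing $\theta$, and vanishes elsewhere.

(ii) $\sup\{f(x):|x-\theta|\ge\delta\}<\gamma_0=f(\theta)$ for each $\delta>0$.

(iii) $f(\theta\pm x)=\gamma_0-\gamma_\pm x^k\{1+e_\pm(x)\}$, where $k,\gamma_+,\gamma_->0$ and $e_\pm(x)\to0$ as $x\downarrow0$.

Denote the order statistics of $n$ independent observations by $Y_1<\dots<Y_n$. For a *span* $s$, $1\le s<n$, let $J$ minimize $Y_{J+s}-Y_J$; it is unique with probability one (wp 1). Fix $0<p<1$, put $p'=1-p$, and let

$$\theta_{1n}(s)=p'Y_J+pY_{J+s},\qquad \theta_{2n}(s)=Y_{J+[ps]},\tag{2.1}$$

where $[\cdot]$ is the integer part. For $p=\frac12$ and even $s$ these are the estimates of Venter [13]; see also Dalenius [4]. We call the position $p$ *balanced* if

$$\gamma_-p^k=\gamma_+p'^k.\tag{2.2}$$

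Exactly one position is balanced, and it is $\frac12$ if and only if $\gamma_-=\gamma_+$. Put

$$\delta_n=n^{-1/(2k+1)},\qquad N=n\delta_n,\qquad\text{so that}\quad (N/n)^k=N^{-1/2}.\tag{2.3}$$

Under a growth condition of order $k\ge\frac12$, Venter obtained the rate $\delta_n$, up to a logarithm, with spans of order $N$. He doubted that his method would give much more with other spans. At a three times differentiable quadratic mode, however, he reached $n^{-1/4}$. We consider all spans simultaneously, so as to cover every rule for selecting one.

A comparison of bias and variance does not settle this question. Spans of order $N$ scatter their estimates on both sides of $\theta$, over a range holding about $N$ observations, and there are about $N$ such spans. One might expect the best of them to come within $O(1/n)$ of $\theta$. Theorem 2 of Section 4 shows that, at an unbalanced position, the spans $s\le c_0n$ together leave a gap of order $\delta_n$ around $\theta$. Its main ingredient is Theorem 1 of Section 3. Theorem 3 of Section 5 shows that at the balanced position, if $e_\pm(x)=O(|\log x|^{-7})$, no observation near $\theta$ is missed.

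The rates of Sager [12] and of Dasgupta and Kpotufe [5] are upper bounds for prescribed spans; Chacón [3] surveys the subject. Grund and Hall [8] study an empirical choice of bandwidth for kernel estimates of the mode. The closest lower bounds are the minimax bounds of order $\delta_n$ due to Donoho and Liu [6] for $k=2$ and to Arias-Castro, Qiao and Zheng [1] for all $k$. These apply to all estimates, but concern the worst density in a class. Ours concerns only the estimates (2.1), but holds at each single density for which $p$ is unbalanced, and allows the span to depend on $\theta$. We know of no earlier bound of this kind for these estimates.

Below, $c$ and $C$ are positive constants which depend only on $f$ and $p$ and may change from line to line.

**3. Brownian increments.** The following theorem resembles that of Dvoretzky, Erdős and Kakutani [7] on points of increase. The last step of its proof plays overlaps against self-similarity, an idea familiar from projections of Cantor sets [10].

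THEOREM 1. *Let $W$ be a two-sided standard Brownian motion and fix $0<p<1$. Then wp 1 there is no $v>0$ for which $t\mapsto W(t+p'v)-W(t-pv)$ has a local minimum at $t=0$.*

PROOF. Take independent two-sided Brownian motions with $B_1(x)=W(x)$ and $B_2(x)=-W(-x)$ for $x\ge0$. For real $v,t$ and $h>0$ put

$$X(v,t)=B_1(p'v+t)+B_2(pv-t),\qquad E_h=\{v:X(v,t)\ge X(v,0)\text{ for }|t|\le h\}.$$

Let $\pi(h)$ be the probability that $E_h$ meets $[0,1]$. By stationarity and scaling, $E_h$ meets a given closed interval of length $a$ with probability $\pi(h/a)$. It therefore suffices to prove $\pi(1)=0$. From now on $h$ is a large integer.

*(a) An upper bound.* We show that

$$h\pi(h)\le C.\tag{3.1}$$

First, for a standard Brownian motion $S$ and $x\ge0$,

$$P\Big\{\max_{[2m-1,2m]}S\ge-x\ \text{ for } m=1,\dots,h-1\Big\}\le C(1+x)h^{-1/2}.\tag{3.2}$$

To see this, let $\sigma_1$ be the first time at which $S\le-x$, and $\sigma_{i+1}$ the first such time not before $\sigma_i+4$. Let $\iota$ be the first $i$ for which $S<S(\sigma_i)$ throughout $[\sigma_i+1,\sigma_i+4]$. By the strong Markov property $\iota$ is geometric, with mean independent of $x$. Since $[\sigma_\iota+1,\sigma_\iota+4]$ contains an interval $[2m-1,2m]$, the event in (3.2) forces $\sigma_\iota\ge2h-4\ge h$.

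The function $\chi(u)=\min(u/h,1)$ is subadditive. By reflection, the time $\tau_y$ that $S$ needs to descend a distance $y$ has $E\chi(\tau_y)\le2yh^{-1/2}$. Also $\sigma_{i+1}-\sigma_i$ is at most $4$ plus the time then needed to descend $\{S(\sigma_i+4)-S(\sigma_i)\}^+$. The event $\{\iota\ge i\}$ is known at time $\sigma_i$, so

$$E\chi(\sigma_\iota)\le2xh^{-1/2}+Ch^{-1/2}\sum_iP(\iota\ge i).$$

This proves (3.2).

Now let $\omega_1=\max\{|B_i(x)|:|x|\le1,\ i=1,2\}$ and $B_i^\pm(y)=B_i(\pm(1+y))-B_i(\pm1)$ for $y\ge0$. Suppose $v\in E_h\cap[0,1]$. Taking $t=1+m-p'v$ gives

$$B_1^+(m)+B_2^-(m-v)\ge-4\omega_1,\qquad m=1,\dots,h-1.$$

Form a Brownian motion $S$ by joining successive unit pieces of $B_1^+$ and $B_2^-$ alternately, beginning with $B_1^+$. The left side above is $S(2m-v)$, so the event in (3.2) occurs with $x=4\omega_1$. Taking $t=pv-1-m$ gives the same conclusion for the motion formed from $B_2^+$ and $B_1^-$. The two motions and $\omega_1$ are independent. Hence $\pi(h)\le CE(1+4\omega_1)^2/h$, which is (3.1).

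*(b) A lower bound for the distant parts of the paths.* Fix an integer $a$ with $(a-2)\min(p,p')\ge2$, and let $A=a+1$. Write $B_i=B_i^0+B_i^1$, where the *inner path* $B_i^0$ is continuous, agrees with $B_i$ on $[-A,A]$, and is constant on either side. Correspondingly $X=X^0+X^1$, with independent terms. If $\omega=\max_{i,x}|B_i^0(x)|$, then $|X^0|\le2\omega$. Also $X^1(v,t)=0$ for $0\le v\le a$, $|t|\le1$. Put

$$O_h(x)=\{X^1(v,t)\ge-x\text{ for all }0\le v\le a,\ |t|\le h\}.$$

We claim that for some constant $b$ and all large $h$,

$$P\{O_h(b)\}\ge c/h.\tag{3.3}$$

The process $\Xi(t)=\min_{0\le v\le a}X(v,t)$ has stationary increments. Moreover $h^{-1/2}\Xi(h\,\cdot)$ has the law of $\min_{0\le v\le a/h}X(v,\cdot)$, which tends locally uniformly to the Brownian motion $X(0,\cdot)$. So with probability at least $c$ the minimum of $\Xi$ over $[-2h,2h]$ is attained in $[-h,h]$. In that case one of the $2h$ equally probable events

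$$F_i=\Big\{\Xi(t)\ge\min_{[i,i+1]}\Xi\ \text{ for }|t-i|\le h\Big\},\qquad -h\le i<h,$$

occurs. Thus $P(F_0)\ge c/h$.

Now $F_0\subset O_h(4\omega)$. Considering only $v=0$, and using reflection for $t>A$ and for $t<-A$, we get $P\{O_h(x)\}\le Cx^2/h$. By independence,

$$c/h\le P\{O_h(b)\}+Ch^{-1}E(\omega^2;\,4\omega>b).$$

A large $b$ gives (3.3).

*(c) Overlaps.* Suppose $\pi(1)>0$. By the choice of $a$, the events that $E_1$ meets $[0,1]$ and that it meets $[a-1,a]$ depend on disjoint increments of the inner paths. So for some $b'$ the set $H$ of pairs of inner paths for which both events occur and $\omega\le b'$ has positive probability.

Let $\varphi(x)=\min(x^2,A^2)$ and

$$Q(v,t)=\varphi(p'v+t)/p'+\varphi(pv-t)/p.$$

If both arguments lie in $[-A,A]$, then $Q=v^2+t^2/(pp')$. Otherwise $Q\ge A^2$. Hence

$$Q(v,t)-Q(v,0)\ge\min(t^2,1)\qquad\text{for all }0\le v\le a\text{ and all }t.\tag{3.4}$$

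Let $H'$ be the translate of $H$ by $(4b'+b)(\varphi/p',\varphi/p)$. By the Cameron–Martin theorem, $P(H')>0$.

On $H'\cap O_h(b)$, any $v\in[0,a]$ that belonged to $E_1$ before the translation belongs to $E_h$ after it. Indeed, for $|t|\le1$ the translation does not decrease $X(v,t)-X(v,0)$. For $1<|t|\le h$, (3.4) makes this difference at least $-4b'+(4b'+b)-b=0$. By (3.3) and independence, $E_h$ therefore meets both $[0,1]$ and $[a-1,a]$ with probability at least $c/h$.

Counting the intervals $[i-1,i]$, $1\le i\le a$, that $E_h$ meets, we obtain $a\pi(h)\ge\pi(h/a)+c/h$. Equivalently,

$$h\pi(h)\ge(h/a)\pi(h/a)+c/a.$$

Along the powers of $a$ this contradicts (3.1). ∎

**4. Speed of convergence.** We represent the sample by exponential variables as in [13], but count the observations from the mode. Let $F$ be the distribution function, $G=F^{-1}$, $q=F(\theta)$, and

$$\psi(u)=\gamma_0/f(G(q+u))-1,\qquad -q<u<1-q.$$

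By (i)–(iii), with $c_\pm=\gamma_\pm\gamma_0^{-k-1}$,

$$\psi(\pm u)=c_\pm u^k\{1+o(1)\}\ \text{ as }u\downarrow0,\qquad \psi(u)\ge c|u|^k\ \text{ for all }u.\tag{4.1}$$

The numbers $F(Y_i)-q$, reduced modulo one and rearranged, form an ordered uniform sample. Write them as $\Gamma_1/\Lambda,\dots,\Gamma_n/\Lambda$, where $\Gamma_1,\dots,\Gamma_n,\Lambda$ are the partial sums of $n+1$ independent standard exponential variables. Extend by $\Gamma_{i+n}=\Gamma_i+\Lambda$ and put $Z_i=\Gamma_i-\Gamma_{i-1}$. Any $n$ consecutive $Z_i$ are independent. They are standard exponential, except that $Z_i$ is a sum of two such variables when $i\equiv1\pmod n$.

Call $i$ *admissible* if $-q<\Gamma_i/\Lambda<1-q$. The ordered observations are $y_i=G(q+\Gamma_i/\Lambda)$ for admissible $i$, and

$$x_i:=\gamma_0\Lambda(y_i-\theta)=\int_0^{\Gamma_i}\{1+\psi(u/\Lambda)\}\,du.\tag{4.2}$$

With $s_-=[ps]$ and $s_+=s-s_-$, let

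$$V_j(s)=x_{j+s_+}-x_{j-s_-},\qquad T_j(s)=\Gamma_{j+s_+}-\Gamma_{j-s_-}.$$

Then $V_j(s)\ge T_j(s)$, and $\theta_{2n}(s)=y_{K(s)}$, where $K(s)$ minimizes $V_j(s)$.

Write $l=\log n$, and let $\Omega_n$ be the event that

$$|\Gamma_{i+m}-\Gamma_i-m|\le m^{1/2}l+l^2\qquad\text{for all }i\text{ and }1\le m\le n.\tag{4.3}$$

Bernstein's inequality gives $P(\Omega_n^c)\le Cn^2e^{-cl^2}$. On $\Omega_n$, for large $n$, we have $\Lambda\sim n$ and $|\Gamma_i-i|\le|i|^{1/2}l+3l^2$ for $|i|\le n$. There is also a constant $c_1\le\frac13$ such that every $|i|\le c_1n$ is admissible and satisfies $|x_i-\Gamma_i|\le C|\Gamma_i|^{k+1}n^{-k}$.

A random walk whose steps have mean zero, variance one and an exponential moment can be coupled with a Brownian motion so that their greatest distance over $n$ steps is $O(\log n)$ wp 1 [9]. Apply this on each side of the mode. For each $n$ we obtain a two-sided standard Brownian motion $W$ and an event $\Omega_n'\subset\Omega_n$, with $P(\Omega_n')\to1$, on which

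$$|\Gamma_i-i-N^{1/2}W(z)|\le l^2\qquad\text{whenever }|i|\le n/3,\ |Nz-i|\le2.\tag{4.4}$$

THEOREM 2. *Suppose $p$ is not balanced. There is $c_0>0$, depending on $f$ and $p$, such that*

$$D_n=\min\{|\theta_{in}(s)-\theta|:\ i=1,2,\ 1\le s\le c_0n\}$$

*satisfies*

$$\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}P(D_n\le\epsilon\delta_n)=0.\tag{4.5}$$

*On the other hand, $\theta_{in}([N])-\theta=O_P(\delta_n)$ for $i=1,2$.*

PROOF. We work on $\Omega_n'$ with $n$ large. The terms $o(1)$ have nonrandom bounds, uniform over the ranges considered. Let $0<\epsilon<\min\{1,(3\gamma_0)^{-1}\}$, and call $s\le c_0n$ *accurate* if $|\theta_{in}(s)-\theta|\le\epsilon\delta_n$ for $i=1$ or $2$.

*(a) Location of the interval.* For $s\le c_1n$ we have $V_{K(s)}(s)\le V_0(s)\le C(s+N)$. Both estimates lie in the shortest interval, and $|\Gamma_i|\le|x_i|$. Hence an accurate span has

$$|K(s)|\le C_0(s+N),\tag{4.6}$$

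with $C_0\ge1$ independent of $c_0$ and $\epsilon$. Take $(C_0+1)c_0<c_1$. Every index $i$ in the interval then satisfies $|x_i-i|\le\{C(s/n)^k+o(1)\}(s+N)$. Since $p'(K-s_-)+p(K+s_+)=K+O(1)$, accuracy of either estimate gives

$$|K(s)|\le2\gamma_0\epsilon N+\{C(s/n)^k+o(1)\}(s+N).\tag{4.7}$$

*(b) Small spans.* Put $\alpha=1/(4k)$. We show that for small $\eta>0$,

$$\limsup_nP\{\text{some }s\le\eta N\text{ is accurate}\}\le C\eta^{\alpha/4}.\tag{4.8}$$

The idea is that a much wider region will contain a shorter interval. For $1\le\rho\le N$ let $w=N\rho^\alpha$. Then $w=o(n)$, since $n=N^{1+2\alpha}$. For $0\le j\le w$ and $s\le N$, (4.1) and (4.2) give $V_j(s)\le(1+\beta)T_j(s)$, where $\beta=C(w/n)^k=C\rho^{1/4}N^{-1/2}$. By (4.6), an accurate $s\le N$ thus satisfies

$$\min_{|j|\le2C_0N}T_j(s)\le(1+\beta)\min_{0\le j\le w}T_j(s).\tag{4.9}$$

First let $s\le N^\nu$, where $\nu=\min(\alpha,1)/4$, and take $\rho=N$. The distribution function $H_s$ of a sum of $s$ standard exponentials satisfies

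$$H_s((1+\beta)x)\le(1+\beta)^sH_s(x)\le CH_s(x).$$

Choose $x$ with $H_s(x)=N^{-1-\alpha/2}$. The left side of (4.9) is at most $(1+\beta)x$ with probability at most $CN^{-\alpha/2}$. The minimum on the right includes at least $w/(2s)$ independent variables with law $H_s$, so it exceeds $x$ with probability at most $\exp(-\frac12N^{\alpha/4})$. Summed over $s\le N^\nu$, these bounds tend to zero.

Cover the remaining spans by ranges $d/2\le s\le d$, where $d=N/\rho\ge N^\nu$ and $\rho=2^m/\eta$, $m\ge0$. For one such range put $B(z)=\rho^{1/2}W(z/\rho)$ and

$$\xi(z,v)=v^{-1/2}\{B(z+p'v)-B(z-pv)\},\qquad\tfrac12\le v\le1.$$

By (4.4), $T_{[zd]}(s)=s+s^{1/2}\{\xi(z,s/d)+o(1)\}$ for the indices in (4.9). Also $\beta T_j(s)\le C\rho^{-1/4}s^{1/2}$. So if $\eta$ is small, (4.9) implies that for some $v$,

$$\min_{|z|\le2C_0\rho}\xi(z,v)\le1+\min_{z\in I}\xi(z,v),\qquad I=\{0,1,\dots,[\rho^{1+\alpha}]\}.\tag{4.10}$$

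Let $u=\{(2+\alpha)\log\rho\}^{1/2}$, and take a grid of at most $\rho$ values of $v$ with mesh at most $1/\rho$. For large $\rho$ we have three bounds.

1. The left side of (4.10) is at most $-u$ for some $v$ with probability at most $C\rho e^{-(u-C)^2/2}\le\rho^{-\alpha/3}$. Here we apply Borell's inequality [2] on unit intervals of $z$: the supremum of a continuous centered Gaussian field of unit variance on a compact set exceeds its mean by $y$ with probability at most $e^{-y^2/2}$.

2. For fixed $v$ the variables $\xi(z,v)$, $z\in I$, are independent standard normal. So their minimum exceeds $-u-2$ at some grid point with probability at most $\rho\exp(-\rho^{\alpha/3})$.

3. Each $v^{1/2}\xi(z,v)$ is a Brownian motion in $v$. So some $\xi(z,\cdot)$, $z\in I$, oscillates by more than one between adjacent grid points with probability at most $C\rho^{2+\alpha}e^{-c\rho}$.

Outside these three events (4.10) fails for every $v$. Their total probability is at most $\rho^{-\alpha/4}$ for large $\rho$, and summation over $m$ proves (4.8).

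*(c) Large spans.* Define

$$\Phi(\pm z)=\pm c_\pm z^{k+1}/(k+1)\quad(z\ge0),\qquad g(z)=\Phi(z+p')-\Phi(z-p).$$

Since $p$ is not balanced, $g'(0)=c_+p'^k-c_-p^k\ne0$. Choose $|\tau|<1$ with $g(0)-g(\tau)=8\sigma>0$.

For $MN\le s\le c_0n$, $M\ge1$ and $|i|\le2s$, (4.1)–(4.4) give

$$x_i=i+N^{1/2}(s/N)^{k+1}\{\Phi(i/s)+\Delta\},\qquad|\Delta|\le\zeta_M+\kappa(c_0)+o(1).$$

Here $\kappa(c_0)\to0$ as $c_0\to0$, and

$$\zeta_M=\sup_{y\ge M}y^{-k-1}\max_{|z|\le2y}|W(z)|\to0\quad\text{wp 1 as }M\to\infty.$$

By (4.7) we can fix $c_0$ so small that $\kappa(c_0)\le\sigma/3$ and that, for every large $M$, an accurate $s\ge MN$ has $|K(s)|\le s$ and $g(K(s)/s)\ge g(0)-\sigma$. If also $\zeta_M\le\sigma/3$, then

$$V_{K(s)}(s)-V_{[\tau s]}(s)\ge N^{1/2}(s/N)^{k+1}\{7\sigma-4\sigma-o(1)\}>0,$$

contrary to the definition of $K(s)$. Therefore

$$\limsup_nP\{\text{some }s\ge MN\text{ is accurate}\}\le P(\zeta_M>\sigma/3).\tag{4.11}$$

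*(d) Spans of order $N$.* Fix $\eta$ and $M$, and let

$$U(z,v)=(W+\Phi)(z+p'v)-(W+\Phi)(z-pv).$$

For $|z|\le1$ and $\eta N\le s\le MN$, (4.1)–(4.4) give

$$V_{[Nz]}(s)=s+N^{1/2}\{U(z,s/N)+o(1)\}.$$

If such a span is accurate, then by (4.7) there are $z,v$ with

$$|z|\le3\gamma_0\epsilon,\qquad\eta\le v\le M,\qquad U(z,v)\le\min_{|t|\le1}U(t,v)+\epsilon.$$

The probability that such a pair exists does not depend on $n$. By compactness, as $\epsilon\downarrow0$ it decreases to the probability that, for some $v\in[\eta,M]$, the point $0$ minimizes $U(\cdot,v)$ over $[-1,1]$. On a bounded interval $W+\Phi$ and $W$ have equivalent laws, by the Cameron–Martin theorem. So this limit is zero by Theorem 1.

Combining this with (4.8) and (4.11), and letting $\eta\to0$ and $M\to\infty$, proves (4.5).

*(e) The upper bound.* Take $s=[N]$. For $|j|>n/4$, (4.1) and (4.3) give $V_j(s)\ge(1+c)s>V_0(s)$. For $2N\le|j|\le n/4$ and $z=j/N$, (4.1) and (4.4) give

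$$N^{-1/2}\{V_j(s)-s\}\ge c|z|^k-2\max_{|y|\le1}|W(z+y)-W(z)|-1.$$

The right side tends to infinity wp 1 as $|z|\to\infty$, whereas $N^{-1/2}\{V_0(s)-s\}=O_P(1)$. Hence $K(s)=O_P(N)$, and the whole interval lies within $O_P(\delta_n)$ of $\theta$. ∎

*Remarks.* Venter's growth condition, (4.1) of [13], holds when $2^{-k}<\gamma_+/\gamma_-<2^k$. Taking this ratio different from one, we see that for each $k\ge\frac12$ the exponent in his Theorem 2 cannot be improved by any choice of spans $s=o(n)$, random or not. For $k<\frac12$ the order $\delta_n$ found here, in probability, is smaller than his almost sure bound $n^{-1/2}(\log n)^{1/k}$. Spans above $c_0n$ involve the shape of $f$ away from its peak, and we make no claim about them.

**5. The balanced case.** Lack of balance was used only in step (c), where it confined the accurate spans to $s=O(N)$. At the balanced position a longer range of spans is useful, and it supplies many independent chances of hitting any given observation.

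THEOREM 3. *Suppose $p$ is balanced and $e_\pm(x)=O(|\log x|^{-7})$ as $x\downarrow0$. Then wp 1, for all large $n$, every observation within $\delta_n(\log n)^{-7}$ of $\theta$ equals $\theta_{2n}(s)$ for some even $s$ with $N\le s\le N(\log n)^{18}$.*

PROOF. Put

$$R=[Nl^{18/(2k+1)}],\qquad L=[Rl^{-5}],\qquad\lambda=1+L^{-1/2},\qquad\mu=(R/n)^k\sim l^9R^{-1/2}.$$

On $\Omega_n$, for large $n$, the observations in question have indices $|j|\le Rl^{-7}$. Fix such a $j$. For $R\le s\le2R$ write $a=j-s_-$ and $b=j+s_+$. Let $A_s$ be the event that

$$\sum_{i=1}^t(Z_{b+i}-\lambda Z_{a+i})>0\quad\text{and}\quad\sum_{i=1}^t(Z_{a+1-i}-\lambda Z_{b+1-i})>0\qquad(1\le t\le L).\tag{5.1}$$

Since $L=o(R)$, the $4L$ variables involved are independent standard exponentials.

*(a) On $\Omega_n\cap A_s$ we have $K(s)=j$.* By (ii) and the remainder condition, both $\sup_{0\le v\le u}\psi(\pm v)$ and $\inf_{v\ge u}\psi(\pm v)$ equal $c_\pm u^k\{1+O(|\log u|^{-7})\}$. By (2.2) we may set

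$$w=1+c_+(p's/\Lambda)^k=1+c_-(ps/\Lambda)^k.$$

Write $x_i-x_{i-1}=w_iZ_i$, so that $w_i$ is the average of $1+\psi(u/\Lambda)$ over $[\Gamma_{i-1},\Gamma_i]$. For $0\le m\le R$, (4.3) gives

$$\Gamma_{b+m}=(p's+m)\{1+O(l^{-7})\},\qquad\Gamma_{a-m}=-(ps+m)\{1+O(l^{-7})\}.$$

Hence, with $\beta=C\mu l^{-7}=o(L^{-1/2})$,

$$\begin{aligned}w_i&\le w+\beta&&\text{for }a<i\le b,\\ w_i&\ge w-\beta+c\mu\min(m/R,1)&&\text{for }i=b+1+m\text{ or }i=a-m,\ m\ge0,\end{aligned}\tag{5.2}$$

whenever $w_i$ is defined.

Moving the interval from $j$ to $j+t$ exchanges $m=\min(|t|,s)$ consecutive spacings inside it for $m$ consecutive spacings outside it. If $0<|t|\le L$, then (5.1), (5.2) and $\lambda\ge(w+\beta)/(w-\beta)$ give $V_{j+t}(s)>V_j(s)$.

If $|t|>L$, apply the last term of (5.2) to the outer half of the spacings gained. By (4.3),

$$V_{j+t}(s)-V_j(s)\ge c\mu m^2/R-C\beta m-Cm^{1/2}l.$$

This is positive for large $n$, because $m\ge L$ implies $\mu m/R\ge c\mu l^{-5}$ and $\mu m^{3/2}/R\ge cl^{3/2}$.

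*(b) The probability of $A_s$.* Let $S_t$ be either walk in (5.1). Its steps are bounded above by the symmetric steps obtained with $\lambda=1$. The usual bound for a centered walk of finite variance therefore gives

$$P\Big\{\min_{t\le m}S_t\ge-x\Big\}\le C(1+x)m^{-1/2},\qquad x\ge0.\tag{5.3}$$

For a lower bound, regard $S_t$ as the difference of the $t$th arrival times of independent Poisson processes of rates $1$ and $1/\lambda$. It first becomes negative at $t$ exactly when the first process first takes the lead at arrival $2t-1$ of the merged process. By the ballot formula this has probability

$$\frac1t\binom{2t-2}{t-1}\frac{\lambda^t}{(1+\lambda)^{2t-1}}\ge ct^{-3/2}\Big(1-\frac1{4L}\Big)^t.$$

Summing over $L<t\le2L$ gives at least $cL^{-1/2}$. The two walks are independent, so

$$c/L\le P(A_s)\le C/L.\tag{5.4}$$

*(c) Two spans.* Let $l^2\le d\le L/4$. Passing from $s$ to $s+d$ moves each endpoint outward by at least $\min(p,p')d-1$ and at most $d$ indices. Put $m=[\min(p,p')d/4]$. Then the following involve disjoint sets of variables: the first $m$ steps of the two walks for $s$, the first $m$ steps of the two walks for $s+d$, and the steps after time $2d$ of the two walks for $s$.

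On $\Omega_n$ each walk for $s$ is at most $Cd^{1/2}l$ at time $2d$. On $A_s$ it cannot subsequently fall by more than this amount before time $L$. Applying (5.3) to all six pieces gives

$$P(A_s\cap A_{s+d})\le Cm^{-2}\frac{dl^2}{L}+P(\Omega_n^c)\le\frac{Cl^2}{dL}.\tag{5.5}$$

*(d) Many spans.* Take a block of length $L/4$ in $[R,2R]$, and let $Q$ count the even $s$ in it for which $A_s$ occurs. By (5.4), $EQ\ge c$. Using (5.4) for $d<l^2$ and (5.5) otherwise, we get $EQ^2\le Cl^3$. Thus

$$P(Q>0)\ge(EQ)^2/EQ^2\ge cl^{-3}.$$

Blocks separated by $4L/\min(p,p')$ involve disjoint sets of variables, and $[R,2R]$ holds at least $cl^5$ blocks so separated. The probability that $A_s$ fails for every even $s\in[R,2R]$ is therefore at most $e^{-cl^2}$.

Sum over $j$ and add $P(\Omega_n^c)$. The assertion for sample size $n$ then fails with probability at most $Cn^2e^{-cl^2}$, and the Borel–Cantelli lemma completes the proof. ∎

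COROLLARY. *Under the conditions of Theorem 3,*

$$2\gamma_0n\min_{s\le n/\log n}|\theta_{2n}(s)-\theta|$$

*is asymptotically standard exponential. Further, let $\tilde\theta_n$ be any estimate with $\tilde\theta_n-\theta=o_P(\delta_n(\log n)^{-7})$, and let $\hat s$ minimize $|\theta_{2n}(s)-\tilde\theta_n|$ over even $s\le n/\log n$. Then*

$$\theta_{2n}(\hat s)=\tilde\theta_n+O_P(n^{-1}\log^2n).$$

PROOF. By Theorem 3, with probability tending to one the first minimum equals $\min_i|Y_i-\theta|$. This exceeds $x/(2\gamma_0n)$ with probability $\{1-(x+o(1))/n\}^n\to e^{-x}$. For the second assertion, the gaps between observations near $\theta$ are at most $Cl^2/n$ on $\Omega_n$. With probability tending to one, Theorem 3 applies to the observation nearest $\tilde\theta_n$. ∎

*Special cases.* We take $p=\frac12$, as Venter did.

*Case (i).* Suppose $f''(\theta)<0$ and $f'''$ is bounded near $\theta$. Theorem 3 applies with $k=2$. If $\tilde\theta_n$ is a kernel estimate that is asymptotically normal at rate $n^{-2/7}$ (see [11] for conditions), then $\theta_{2n}(\hat s)$ has the same rate and limit law. This does not improve on $\tilde\theta_n$. It shows that neither the rate $n^{-1/4}$ nor the limit laws of [13] restrict spans chosen from the data.

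*Case (ii).* For a known $0<\tau<1$ let

$$f(x)=\tau(1-\tau)\exp\{-\tau(x-\theta)^+-(1-\tau)(\theta-x)^+\}.$$

Here $k=1$, and the sample $\tau$-quantile estimates $\theta$ at rate $n^{-1/2}$ for every $\tau$. If $\tau=\frac12$, a span chosen from the data gives $\theta_{2n}$ this rate, and a span chosen with knowledge of $\theta$ gives $n^{-1}$. If $\tau\ne\frac12$, however small the difference, no span $s\le c_0n$ improves on the order $n^{-1/3}$ for either estimate, even when $\theta$ is known.
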